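# Model Checking Second-Order Hyperproperties by Quantifier Prefix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking Hyper²LTL is known to be equivalent to truth in third-order arithmetic. We study how this difficulty depends on the quantifier prefix. For every prefix, a syntactic test determines whether model checking is decidable, complete for an explicit level of the analytical hierarchy, or strictly harder than truth in second-order arithmetic. If all set quantifiers are existential, we also find the exact degree in the third case: the problem is complete either for the coinductive sets or for $\Sigma^2_1$. With alternating set quantifiers, the least resources with which a prefix can be $\Sigma^2_k$-hard are $k$ set quantifiers and $\max(3,2k)$ trace quantifiers. Finally, $k$ alternating quantifiers over smallest sets, with first-order guards, give a problem complete for level $k+1$ of third-order arithmetic.

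## 1 Introduction

Hyperproperties [4] are requirements that compare several executions of a system. HyperLTL [3] specifies them by quantifying over traces, and its model-checking problem is decidable. Some requirements, however, depend on a whole set of related traces. To capture these, Beutner, Finkbeiner, Frenkel, and Metzger [1] introduced Hyper²LTL, which also quantifies over sets of traces.

Their leading example is common knowledge. Let $\mathfrak S$ be the set of system traces, and write $c\sim u$ if some agent cannot distinguish $c$ from $u$. The LTL property $\varphi$ is common knowledge on some trace iff

$$\exists \pi\in\mathfrak S.\ \exists X.\ \exists o\in X.\ \forall c\in X.\ \forall u\in\mathfrak S.\ \exists o'\in X.\quad o=\pi\ \land\ (c\sim u\to o'=u)\ \land\ \varphi(c).$$

Beutner et al. proved that model checking is $\Sigma^1_1$-hard, both for Hyper²LTL and for the variant Hyper²LTL$_{\rm fp}$ that quantifies over smallest and largest sets. They also listed five decidable prefix classes. Frenkel, Regaud, and Zimmermann [13] then showed that both problems are equivalent to truth in third-order arithmetic. Their theorem concerns sentences with arbitrarily many quantifiers. It does not say where decidability ends, or how hard a short prefix like the one above is.

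In this paper, we classify all prefixes (Theorem 1). Two patterns matter. For an existentially quantified set $X$, they are

$$\exists X\cdots\forall c\in X\cdots\exists o\in X\qquad\text{and}\qquad\exists X\cdots\forall u\cdots\exists o\in X,$$

where $u$ does not range over an existentially quantified set. Universally quantified sets have the dual patterns. After trivial set quantifiers are removed, a prefix with neither pattern is decidable. A prefix with only the first pattern is complete for a level of the analytical hierarchy that can be read off the prefix. A prefix with the second pattern is strictly harder than truth in second-order arithmetic.

If all set quantifiers are existential, the last case splits into exactly two degrees, and dually if all are universal. One degree is $\Sigma^2_1$, which one set quantifier and three trace quantifiers already reach. The other is that of the coinductive sets over second-order arithmetic. The prefix of the common-knowledge formula has this second degree.

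For prefixes that contain the second pattern and both kinds of set quantifier, we do not determine every individual degree. We do determine how many quantifiers each level of third-order arithmetic requires (Theorem 2). We also settle all classes given by blocks of set quantifiers followed by blocks of trace quantifiers (Corollary 2). Lastly, we show that a single existential quantifier over smallest sets with a first-order guard, which is $\Sigma^1_1$-hard by [1], is in fact $\Sigma^2_2$-complete (Theorem 3).

## 2 Preliminaries

We work in ZFC. Let $\mathrm{AP}$ be a finite set of propositions and $\Sigma=2^{\mathrm{AP}}$. A *trace* is an element of $\Sigma^\omega$, and a *real* is an element of $\{0,1\}^\omega$. The values of one proposition along a trace form a real, called a *track*. Transition systems are finite and have at least one trace.

*Hyper²LTL.* A sentence has the form $P.\psi$. The *prefix* $P$ is a sequence of set quantifiers $\mathbb Q X$ and trace quantifiers $\mathbb Q\pi\in D$, where $\mathbb Q\in\{\exists,\forall\}$ and no variable is bound twice. Set quantifiers range over all subsets of $\Sigma^\omega$. The *domain* $D$ is the set $\mathfrak S$ of system traces, the set $\mathfrak A=\Sigma^\omega$, or an earlier set variable. Domains are part of the prefix. The *body* $\psi$ is an LTL formula over atoms $a_\pi$, evaluated synchronously on the chosen traces.

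The problem $\mathrm{MC}(P)$ asks, given $\mathrm{AP}$, a system $\mathcal T$, and a body $\psi$, whether $\mathcal T\vDash P.\psi$. A sentence without set quantifiers is a HyperQPTL sentence, because a quantifier over $\mathfrak A$ is a block of propositional quantifiers. Model checking HyperQPTL is decidable [18].

*Hyper²LTL$_{\rm fp}$.* Here set quantifiers have the form $\mathbb Q(X,\curlyvee,\gamma)$ or $\mathbb Q(X,\curlywedge,\gamma)$. They range over the inclusion-minimal, respectively inclusion-maximal, sets that satisfy the *guard* $\gamma$. A guard is *first-order* if it contains no set quantifier.

*Automata.* Bodies and systems define $\omega$-regular relations, and these are effectively closed under Boolean operations and projection. By determinization, acceptance is an arithmetical predicate of the automaton and its input [21].

*Degrees of undecidability.* Hardness refers to computable many-one reductions. A set of numbers is in $\Sigma^1_k$ if it is defined by $k$ alternating blocks of real quantifiers, the first existential, followed by an arithmetical formula. It is in $\Sigma^2_k$ if it is defined by $k$ such blocks of quantifiers over sets of reals, followed by a formula of second-order arithmetic. The complements form $\Pi^1_k$ and $\Pi^2_k$. Both hierarchies are strict, and truth of $\Sigma^2_k$ sentences is itself in $\Sigma^2_k$.

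By choice, $\forall x\exists Z$ can be replaced by $\exists Z\forall x$ if the $x$-th section of $Z$ is used in place of $Z$. Hence interspersed number quantifiers do not raise the level of a $\Sigma^1_k$ formula, and interspersed real quantifiers do not raise the level of a $\Sigma^2_k$ formula.

*Coinductive sets.* Let $\Phi(Z,m,x)$ be a parameter-free formula of second-order arithmetic in which the predicate $Z\subseteq\mathbb N\times\{0,1\}^\omega$ occurs only positively, and let $\nu Z.\Phi$ be its greatest fixpoint. The sets $\{n\mid (n,0^\omega)\in\nu Z.\Phi\}$ form the class coIND, and their complements form IND. We use two standard facts (see [16, Chs. 1 and 5] and [17, Sect. 7C]).

- **(F1)** A set of numbers defined in second-order arithmetic with nested greatest fixpoints, all occurring positively, is in coIND.
- **(F2)** Truth in second-order arithmetic is in $\mathrm{IND}\cap\mathrm{coIND}$. The two classes differ, and both are contained in $\Sigma^2_1\cap\Pi^2_1$.

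A problem that is hard for either class is therefore strictly harder than truth in second-order arithmetic. A problem in either class is not $\Sigma^2_1$-hard.

## 3 Quantifier Prefixes of Hyper²LTL

We view a sentence as a finite game. Eve resolves the existential quantifiers and Adam the universal ones. A player who must choose from an empty set loses. Otherwise, Eve wins iff the body holds. We name quantifiers by their variables and write $p<q$ if $p$ precedes $q$.

### 3.1 Picks and Challenges

A quantifier is *owned* by the player who resolves it. A trace quantifier over a bound set variable $X$ is a *pick* of $X$ if it has the same owner as $X$, and a *challenge* to $X$ otherwise. Quantifiers over $\mathfrak S$ or $\mathfrak A$ are *base* quantifiers. Picks and base quantifiers are called *free*, since the opponent does not control their range.

A prefix is *degenerate* if the first trace quantifier over some set variable is a challenge. The next lemma is proved in Appendix A.

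**Lemma 1.** *If $P$ is degenerate, then the truth value of $P.\psi$ can be computed from $P$ alone. Otherwise, it is unchanged if set quantifiers range over nonempty sets only. Under either reading, a set quantifier without challenges can be deleted and its variable replaced by $\mathfrak A$.*

It thus suffices to study *reduced* prefixes: nondegenerate prefixes in which every set variable has a challenge. For these, we let all sets be nonempty, so trace quantifiers that the body does not mention can be dropped. We also use *duality*: flipping all quantifiers and negating the body complements the answer.

### 3.2 The Classification

Let $P$ be reduced. We call $P$ *wide* if $X<u<o$ for some set variable $X$, some pick $o$ of $X$, and some free quantifier $u$ of the player who does not own $X$. Otherwise, $P$ is *narrow*.

A set variable $Y$ *feeds* $X$ if both have the same owner and a challenge to $Y$ lies between $X$ and a pick of $X$. A *loop* is a variable that feeds itself, that is, one with a challenge before one of its picks. A variable is *unbounded* if it is reachable from a loop by zero or more feeding steps, and *bounded* otherwise.

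Now consider the quantifiers that are not challenges, and cut $P$ in front of each one whose owner differs from that of the previous one. This divides $P$ into *rounds* $P_1\cdots P_m$ with alternating owners. If $P$ has a loop, its *level* is the largest $\ell$ such that some free quantifier $q$ in $P_\ell$ precedes a challenge to an unbounded set that has the same owner as $q$. The first pick of a loop is such a quantifier, so the level exists.

One further definition applies when all set quantifiers are existential. The *large* variables and the *broad* quantifiers are generated by these rules:

- Universal base quantifiers and challenges to large variables are broad.
- If a broad quantifier lies between $X$ and a pick of $X$, then $X$ is large.

Such a prefix is wide iff it has a large variable. It is *tangled* if $X<v<c$ for a large $X$, a broad $v$, and a challenge $c$ to $X$, where either $v$ is itself a challenge or an existential trace quantifier lies between $v$ and $c$.

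**Theorem 1.** *Let $P$ be a reduced prefix.*

1. *If $P$ is narrow and has no loop, then $\mathrm{MC}(P)$ is decidable. An equivalent HyperQPTL sentence can be computed from $P.\psi$.*
2. *If $P$ is narrow, has a loop, and has level $\ell$, then $\mathrm{MC}(P)$ is $\Sigma^1_\ell$-complete if $P$ starts with $\exists$, and $\Pi^1_\ell$-complete otherwise.*
3. *If $P$ is wide, then $\mathrm{MC}(P)$ is hard for coIND or for IND.*
4. *If $P$ is wide and all its set quantifiers are existential, then $\mathrm{MC}(P)$ is $\Sigma^2_1$-complete if $P$ is tangled, and coIND-complete otherwise.*

By duality, item 4 also classifies the wide prefixes whose set quantifiers are all universal. Section 4 proves items 1 and 2, and Section 5 proves items 3 and 4. The table gives some examples.

| Prefix | Model checking |
|---|---|
| $\exists X.\,\exists o\in X.\,\forall u\in\mathfrak S.\,\exists e\in\mathfrak S.\,\forall c\in X$ | decidable |
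| $\exists X.\,\exists o\in X.\,\forall c\in X.\,\exists o'\in X$ | $\Sigma^1_1$-complete |
| $\forall u\in\mathfrak S.\,\exists X.\,\exists o\in X.\,\forall c\in X.\,\exists o'\in X$ | $\Pi^1_2$-complete |
| $\exists X.\,\exists o\in X.\,\forall c\in X.\,\exists o'\in X.\,\forall u\in\mathfrak S.\,\exists e\in\mathfrak S.\,\forall c'\in X$ | $\Sigma^1_3$-complete |
| $\exists X.\,\exists o\in X.\,\forall c\in X.\,\forall u\in\mathfrak S.\,\exists o'\in X$ | coIND-complete |
| $\exists X.\,\forall u\in\mathfrak S.\,\exists o\in X.\,\forall c\in X$ | $\Sigma^2_1$-complete |

All our lower bounds use the system that generates every trace, so that $\mathfrak S=\mathfrak A$. In their proofs, a *refutation* is a move after which Adam wins however the play continues.

## 4 Model-Checking Narrow Prefixes

We first show that, for a narrow prefix, the winner needs only countable sets. We then count the alternations that remain.

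### 4.1 Small Sets

**Lemma 2.** *In a narrow prefix, every quantifier of the opponent between $X$ and a pick of $X$ is a challenge. Hence $X$ and its picks lie in one round, and every round contains a free quantifier.*

*Proof.* Free quantifiers are excluded by definition. Suppose $X<Y<o$, where $o$ is a pick of $X$ and $Y$ is a set of the opponent. Let $o'$ be a pick of $Y$. Then $X<o'<o$ or $Y<o<o'$, and in both cases the prefix is wide. ∎

The next lemma adapts the Skolem-hull argument that gives countable models for HyperLTL [11].

**Lemma 3.** *Let $P$ be reduced, and let $\mathcal C$ be a family of Eve's set variables. Assume that every quantifier of Adam between a variable $X\in\mathcal C$ and a pick of $X$ is a challenge to a member of $\mathcal C$. If Eve wins, then she can win with countable sets for all variables in $\mathcal C$, and with sets of size at most $N$ for the bounded ones among them. The number $N$ is computable from $P$.*

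*Proof.* Fix a winning strategy $\sigma$. A *history* is an initial part of a play that follows $\sigma$. For a history $g$, let $g_Y$ be $g$ cut after the choice of $Y$.

For each history $h$ that ends with the choice of some $X\in\mathcal C$, we define subsets $K_0(h)\subseteq K_1(h)\subseteq\cdots$ of the chosen set. Let $K_0(h)$ be any singleton. For $K_{n+1}(h)$, consider the histories $g$ extending $h$ in which every move of Adam after $h$ challenges some $Y\in\mathcal C$ with a trace from $K_n(g_Y)$. Add to $K_n(h)$ all traces that $\sigma$ prescribes for a pick of $X$ directly after such a $g$. By induction on $n$, Adam has finitely many options at each of these moves, so every $K_n(h)$ is finite. Thus $K(h)=\bigcup_nK_n(h)$ is countable.

Eve now simulates $\sigma$, but announces $K(h)$ in place of the set chosen at $h$. Adam's challenges are legal in the simulated play. His finitely many moves between $X$ and a pick of $X$ come from the sets $K_n(g_Y)$ for a common $n$, so the prescribed pick lies in $K(h)$. Both plays yield the same traces, and Eve wins.

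For the size bound, observe that every feeding cycle contains a loop. Indeed, take the leftmost challenge that witnesses an edge of the cycle, say a challenge to $Y$. It precedes the pick of $Y$ that witnesses the edge into $Y$.

Feeding is therefore acyclic on the bounded variables, and these are fed only by bounded variables. For bounded $X\in\mathcal C$, we can thus define

$$N_X=1+\sum_{o}\ \prod_{c}N_{\mathrm{dom}(c)},$$

where $o$ ranges over the picks of $X$ and $c$ over Adam's quantifiers between $X$ and $o$. Counting Adam's options gives $|K(h)|\le N_X$, by induction along the feeding relation. ∎

Let $P$ be narrow. By Lemma 2, we can apply Lemma 3 to all of Eve's variables, and dually to all of Adam's. The winner therefore does not change if we restrict both players to countable sets, and to sets of size at most $N$ for bounded variables.

Each bounded variable can then be replaced by $N$ trace variables over $\mathfrak A$. A quantifier over it becomes a finite conjunction or disjunction. If $P$ has no loop, no set variable remains, and prenexing yields a HyperQPTL sentence. This proves Theorem 1(1).

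**Corollary 1.** *Model checking is decidable for the sentences whose trace quantifiers alternate at most once, whatever the number, kind, and position of their set quantifiers.*

*Proof.* By Lemma 1 and duality, assume that the prefix is reduced and its trace quantifiers have the form $\exists^*\forall^*$. Every set has a pick before a challenge, so it belongs to Eve. All picks then precede all of Adam's trace quantifiers. The prefix is thus narrow and has no loop. ∎

### 4.2 The Analytical Levels

**Proposition 1.** *The upper bound in Theorem 1(2) holds.*

*Proof.* We begin with two consequences of the maximality of $\ell$.

First, every variable quantified after $P_\ell$ is bounded. Otherwise its first pick, which precedes a challenge to it, would witness a higher level.

Second, for $j>\ell$, no challenge to an unbounded set of the owner of $P_j$ occurs in $P_j$ or later. Such a challenge would have to precede the first free quantifier of $P_j$. Then $P_j$ would start with a set quantifier $X$, and the challenge would lie between $X$ and its first pick. This makes $X$ unbounded, contrary to the first observation.

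Now eliminate the bounded variables as above, and code each unbounded set by a real that lists its members. By the two observations and Lemma 2, no unbounded set is used after $P_{\ell+1}$. That part of the sentence thus defines an $\omega$-regular relation.

Suppose that $P_{\ell+1}$ exists and belongs to Adam; the other case is dual. Eve's quantifiers in this round challenge bounded sets, so they have become finite disjunctions. We can therefore write the part of the sentence from $P_{\ell+1}$ onwards as one block of universal trace quantifiers over an $\omega$-regular relation. Move the quantifiers over unbounded sets to the front of this block, and absorb the others into the relation. Only number quantifiers remain, so this part is arithmetical, uniformly in the instance.

Each of $P_1,\dots,P_\ell$ now consists of real quantifiers of its owner and number quantifiers of either player. This gives $\ell$ alternating blocks, as required. ∎

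**Proposition 2.** *The lower bound in Theorem 1(2) holds.*

*Proof.* By duality, let $P_\ell$ belong to Eve. Choose free quantifiers $q_i$ in $P_i$, for $i\le\ell$, such that $q_\ell$ precedes a challenge $c$ to an unbounded set of Eve. Choose distinct variables $X_0,\dots,X_r$ such that $X_0$ is a loop, each variable feeds the next, and $c$ challenges $X_r$. Fix witnesses as follows:

- Let $o<c_0<o_0$ be the first pick of $X_0$, a challenge to $X_0$, and a later pick of $X_0$.
- For $i\ge1$, let $X_i<c_i<o_i$, where $c_i$ challenges $X_{i-1}$ and $o_i$ is a pick of $X_i$.

Let $B$ be a set in the class in question. By Kleene's normal form [20], there are uniformly recursively enumerable sets $R_n$ of finite words over $\{0,1\}^\ell$ such that $n\in B$ iff

$$\mathbb Q_1x_1\cdots\exists x_\ell.\quad x_\ell\text{ has infinitely many 1s, and no prefix of }(x_1,\dots,x_\ell)\text{ is in }R_n.\tag{1}$$

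Here $x_i$ is a real with the same owner as $q_i$, and $x_\ell$ codes a function on $\mathbb N$ by the gaps between its 1s.

Let $M_n$ be a deterministic Turing machine with one multi-track tape that runs forever and enumerates $R_n$. It outputs a word by entering a special state while the word, followed by an end marker, is written on its output tracks.

Our traces hold a configuration of $M_n$, one cell per position, together with an independent *data* track $d$. There are LTL formulas $\mathit{init}$, $\mathit{step}$, and $\mathit{same}$ for being the initial configuration, being successive configurations, and holding the same configuration. A further formula $\mathit{hit}(c,\bar q)$ states that $c$ is in the output state and that its output tracks agree with $d_{q_1},\dots,d_{q_\ell}$ until the end marker. The body is

$$\mathit{init}(o)\land\mathit{step}(c_0,o_0)\land\bigwedge_{i=1}^r\mathit{same}(c_i,o_i)\land\mathsf{GF}\,d_{q_\ell}\land\neg\mathit{hit}(c,\bar q).$$

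Suppose $n\in B$. For each $X_i$, Eve chooses all traces whose configuration occurs in the run of $M_n$. For her other sets she chooses $\Sigma^\omega$. The picks $o,o_0,\dots,o_r$ are distinct, so she can give each the required configuration. Independently, she follows a winning strategy for (1) on the data tracks of the $q_i$. This satisfies the body.

Suppose $n\notin B$. Adam makes a refutation whenever he can. Otherwise, he chooses $\Sigma^\omega$ for his sets and follows a winning strategy for (1) on the data tracks. Assume that Eve wins a play against this strategy. Then no refutation was ever available.

The set $X_0$ contains the initial configuration, because of $o$. Its configurations are closed under successors, since there was no refutation at $c_0$. Every configuration in $X_{i-1}$ occurs in $X_i$, since $X_i$ was chosen before $c_i$ and there was no refutation at $c_i$. Hence $X_r$ contains every configuration of the run.

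Since Eve wins, $d_{q_\ell}$ holds infinitely often. Adam's strategy then ensures that a prefix of the data tracks is in $R_n$. The configuration that outputs this prefix was a refutation at $c$, a contradiction. ∎

## 5 Model-Checking Wide Prefixes

In a wide prefix, a player can be forced to include an answer to every real in one of her sets. The degree of the problem depends on whether two such answers can be compared.

### 5.1 Functions as Sets of Traces

We use a Skolem normal form, proved in Appendix B.

**Lemma 4.** *For every $B\in\Sigma^2_k$, one can compute from $n$ a sentence*

$$\exists\bar f_1\,\forall\bar f_2\cdots\mathbb Q\bar f_k\ \overline{\mathbb Q}\bar x.\ \theta\tag{2}$$

*that is true iff $n\in B$. Each $\bar f_i$ is a list of variables for functions from tuples of reals to reals, $\bar x$ is a list of real variables, and $\overline{\mathbb Q}$ is dual to $\mathbb Q$. The matrix $\theta$ is an LTL formula whose propositions are the variables $x_j$ and terms $f(x_{j_1},\dots,x_{j_r})$.*

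A *record* has one track for each variable in $\bar x$ and one for each term in $\theta$. The tracks for $\bar x$ form its *query*. A record is *correct* for an interpretation of $\bar f_i$ if it gives the terms over $\bar f_i$ their values at its query.

Two records are *$i$-compatible* if the following holds for every $f\in\bar f_i$: whenever an $f$-term in the first record and an $f$-term in the second have equal argument values, they have equal values. This condition is expressible in LTL. Below, "pairwise" includes comparing a record with itself. Since partial functions extend to total ones, we have:

> **(∗)** A set of records is pairwise $i$-compatible iff all its members are correct for one interpretation of $\bar f_i$.

Comparing two values of a function in this way is the idea behind the expressiveness of Henkin quantifiers [8, 22].

**Proposition 3.** *If $P$ is tangled, then $\mathrm{MC}(P)$ is $\Sigma^2_1$-complete.*

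*Proof.* The semantics gives a $\Sigma^2_1$ definition, because trace quantifiers are real quantifiers. For hardness, take a sentence $\exists\bar f\,\forall\bar x.\theta$ from Lemma 4.

List the large variables in an order in which the rules generate them. For each large $Y$, fix $Y<u_Y<o_Y$, where $o_Y$ is a pick of $Y$, and $u_Y$ is a universal base quantifier or a challenge to a variable earlier in the list. Let $X<v<c$ witness that $P$ is tangled. If $v$ is not a challenge, let $e$ be an existential trace quantifier between $v$ and $c$.

Each trace $t$ holds two records, $t^1$ and $t^2$. Put $r=v^1$ if $v$ is a challenge, and $r=e^2$ otherwise. The body states that

- for each large $Y$, the record $o_Y^1$ has the query of $u_Y^1$ and satisfies $\theta$; and
- the record $r$ has the query of $v^1$ and is compatible with $c^1$.

Suppose that some interpretation of $\bar f$ satisfies $\forall\bar x.\theta$. For each large variable, Eve chooses all traces whose first record is correct. For the other variables she chooses $\Sigma^\omega$. She supplies correct records with the required queries for each $o_Y^1$ and, where needed, for $e^2$. These choices do not conflict, even if $e=o_Y$, and they satisfy the body.

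Suppose that no such interpretation exists. Call a set *total* if, for every query, it has a member whose first record has that query and satisfies $\theta$. By (∗), a total set has members $s,t$ whose first records are incompatible.

Any record with the query of $s^1$ is then incompatible with $s^1$ or with $t^1$. To see this, take the conflicting terms in $s^1$ and $t^1$. The first term has the same arguments in the new record, and its value there cannot equal both conflicting values.

Adam makes a refutation whenever he can. Otherwise, if $X$ is total, he fixes such $s,t\in X$ and plays a trace with the query of $s^1$ at $v$, if one is available. Assume that Eve wins a play, so that no refutation was ever available.

Every large $Y$ is then total, by induction along the list. Indeed, $u_Y$ ranges over all traces or over a total set, so it offers every query. As $Y$ is chosen before $u_Y$, a query at which $Y$ fails to be total would be a refutation.

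In particular, $X$ is total and $v$ offers every query. So $r$ has the query of $s^1$, and one of $s,t$ was a refutation at $c$, a contradiction. ∎

### 5.2 Greatest Fixpoints

**Lemma 5.** *The problem $\mathrm{MC}(\exists X.\,\exists o\in X.\,\forall c\in X.\,\forall u\in\mathfrak A.\,\exists o'\in X)$ is coIND-hard.*

*Proof.* Let $B=\{n\mid(n,0^\omega)\in\nu Z.\Phi\}$, where $\Phi(Z,m,x)$ is in negation normal form and applies $Z$ only to variables. We use the evaluation game for fixpoints (cf. [14, 16]).

A position consists of a subformula and values for all variables of $\Phi$. Eve moves at $\lor$ and $\exists$, and Adam at $\land$ and $\forall$. At an atom $Z(m',x')$, the play returns to $\Phi$ with $(m,x):=(m',x')$. At any other literal, a deterministic Turing machine is started on the values of the variables. It runs forever if the literal is true, and stops otherwise. Its configurations also count as positions. Eve wins exactly the infinite plays.

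Eve wins from $(\Phi,m,x)$ iff $(m,x)\in\nu Z.\Phi$. From a pair in the fixpoint, she can force the play to a true literal or back into the fixpoint. Conversely, the set $W$ of pairs from which she wins satisfies $W\subseteq\Phi(W)$.

A position fits on one trace. Each variable gets a track, with the number $j$ written as the *numeral* $0^j10^\omega$. The subformula is stored in the first letter, and further tracks hold the work tape, head, and state of the machine. Every move copies or overwrites tracks, or performs one machine step.

Hence there is an LTL formula $\mathit{move}(c,u,o')$ with the following meaning whenever $c$ is a position: $o'$ is a successor of $c$, and if Adam moves at $c$, it is the successor named by $u$. The first track of $u$ names a real, a number (zero if the track is not a numeral), or, by its first bit, a conjunct.

The body states $\mathit{move}(c,u,o')$ and that $o$ is the initial position for $n$. If $n\in B$, Eve chooses her winning positions for $X$. Conversely, any witness $X$ contains the initial position and lets her continue the evaluation game forever. ∎

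*Proof of Theorem 1(3).* Let $X<u<o'$ witness that $P$ is wide. By duality, assume that Eve owns $X$. Let $o$ be the first pick of $X$, and let $c$ be a challenge to $X$.

If $u<o$, keep the trace quantifiers $u,o,c$. Otherwise, if $o'<c$, keep $u,o',c$. In the remaining case, both $u$ and $c$ lie between $o$ and $o'$, and we keep all four.

For bodies that mention only the kept variables, the other trace quantifiers can be dropped. No set other than $X$ then has a challenge. By Lemma 1 these sets disappear, and $u$ ranges over all traces. The first two cases leave the tangled prefix $\exists X.\,\forall u\in\mathfrak A.\,\exists o\in X.\,\forall c\in X$, which is coIND-hard by Proposition 3 and (F2). The third leaves the prefix of Lemma 5, up to the order of two adjacent universal quantifiers. ∎

This proof gives coIND-hardness whenever the witnessing set belongs to Eve. Together with Proposition 3, the next proposition therefore completes Theorem 1(4).

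**Proposition 4.** *If $P$ is reduced, has only existential set quantifiers, and is not tangled, then $\mathrm{MC}(P)$ is in coIND.*

*Proof.* Lemma 3 applies to the family of variables that are not large. We code their values by reals, so that challenges to them become universal number quantifiers.

Let $X$ be large. Since $P$ is not tangled, $X$ has exactly one challenge $c_X$, and no challenge to a large variable lies between $X$ and $c_X$. No large variable $Y$ is quantified there either, since we would then have $Y<c_X<c_Y$. The segments of $P$ from $X$ to $c_X$ are thus pairwise disjoint.

Write such a segment as $\exists X.\,\alpha\,\beta\,\forall c_X\in X$, where $\beta$ starts at the first universal base quantifier of the segment and is empty if there is none. The part $\alpha$ consists of existential real quantifiers and universal number quantifiers.

The part $\beta$ contains no existential trace quantifier, because $P$ is not tangled. It contains no set quantifier either: the first pick of that set would follow $c_X$, making the set large. So $\beta$ is purely universal.

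We translate the sentence from right to left, treating each segment as a unit. The result at each step is a formula with positive greatest fixpoints in which the free large variables occur only positively. The body is arithmetical in the traces and the instance. A quantifier outside the segments preserves this form, since it can use a large set only through a pick.

Consider a segment followed by an already translated formula $\Psi$. By countable choice, one real $s$ can code Eve's choices in $\alpha$ for all values $\bar n$ of the number quantifiers in $\alpha$. Universal quantifiers commute, so the segment followed by $\Psi$ is equivalent to

$$\exists s\,\exists X.\ G(X,s)\land\forall c_X\in X.\ H(X,s,c_X).$$

Here $G$ states that the coded choices lie in their domains, and $H$ is $\forall\bar n\,\beta.\Psi$ with these choices substituted. Both formulas are positive in $X$ and in the earlier large variables.

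By the Knaster–Tarski theorem, $\nu X.H$ is the largest set that satisfies the second conjunct. As $G$ is monotone, the displayed formula is equivalent to $\exists s.\,G(\nu X.H,s)$, which has the required form. The claim follows from (F1). ∎

## 6 Alternating Set Quantifiers

We now turn to the higher levels of third-order arithmetic, first for arbitrary sets and then for smallest sets.

### 6.1 Hyper²LTL

**Theorem 2.** *Let $k\ge1$. There is a prefix with $k$ set quantifiers and $\max(3,2k)$ trace quantifiers whose model-checking problem is $\Sigma^2_k$-complete. No prefix with fewer set quantifiers, or with fewer trace quantifiers, is $\Sigma^2_k$-hard.*

*Proof.* Suppose that the set quantifiers of a sentence form $j\geq 1$ alternating blocks. Since trace quantifiers are real quantifiers, the semantics translates the sentence and the system effectively into a $\Sigma^2_j$ or $\Pi^2_j$ sentence, according to the first block. This gives the upper bound.

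It also gives optimality. In a reduced prefix, each set has a pick and a challenge. A nondegenerate prefix with fewer than $2k$ trace quantifiers thus reduces to one with fewer than $k$ sets. Prefixes with at most two trace quantifiers are decidable by Corollary 1.

For $k=1$, hardness follows from Proposition 3, applied to the last prefix in the table. For $k\ge2$, take a sentence of the form (2). Call the owner of $\bar x$ the *querier* and the other player the *responder*.

The prefix starts with $\exists X_1\forall X_2\cdots\mathbb QX_k$. Each $X_i$ has one pick $o_i$ and one challenge $c_i$. The querier's picks come first, then the responder's picks, then the responder's challenges, and finally the querier's challenges. The querier owns $X_{k-1}$, so the first pick is the querier's.

Traces are records. Let $q$ be the query of the first pick. The owner of $X_i$ *errs* if $o_i$ does not have query $q$ or is not $i$-compatible with $c_i$. Let $\theta'$ be $\theta$ evaluated on $q$, with the terms over $\bar f_i$ read from $o_i$. The body is

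$$\text{Eve does not err}\ \land\ (\text{Adam errs}\lor\theta').$$

We show that the winner $W$ of (2) also wins this game. For each own variable $X_i$, the player $W$ chooses all records that are correct for the functions prescribed by the winning strategy for (2).

When the opponent chooses $X_i$, call a member *safe* if it is $i$-compatible with every member. By (∗), the safe members are correct for some interpretation of $\bar f_i$. The player $W$ treats this interpretation as the opponent's move in (2).

If $W$ is the querier, the strategy for (2) supplies $q$. Otherwise, $W$ treats $q$ as the opponent's last move in (2). In both cases $W$ picks correct records with query $q$, and so never errs.

If a pick of the opponent is unsafe, $W$ challenges it with an incompatible member, and the opponent errs. Thus either the opponent errs, or all picks are correct and have query $q$. In the latter case, $\theta'$ has the truth value that $W$ wants. Either way, $W$ wins. ∎

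Proposition 5 of [1] treats one block of set quantifiers followed by one block of trace quantifiers, and one restricted class with two trace blocks. We can now treat any numbers of blocks.

**Corollary 2.** *Fix a pattern of $k\ge1$ alternating blocks of set quantifiers, the first existential, followed by $j$ alternating blocks of trace quantifiers. Block lengths and domains are arbitrary. Model checking this class is decidable if $j\le2$, and $\Sigma^2_k$-complete if $j\ge3$.*

*Proof.* By Corollary 1 and the upper bound above, only hardness for $j=3$ remains. For $k=1$, use the tangled prefixes

$$\exists X.\,\forall u\in\mathfrak A.\,\exists o\in X.\,\forall c\in X\quad\text{and}\quad\exists X.\,\exists o\in X.\,\forall u\in\mathfrak A.\,\forall c,c'\in X.\,\exists o'\in X.$$

For $k\ge2$, the prefix in Theorem 2 has three trace blocks, starting with the querier's. To start with the responder, put an unused pick of each of the responder's sets first. Replace the challenge to each such set $X_i$ by two challenges in the block of the querier's picks. In the definition of erring, require these two challenges to be $i$-compatible, instead of $o_i$ and $c_i$. A correct set passes this test. If the set has an unsafe member, the querier can expose an incompatible pair. The rest of the proof is unchanged. ∎

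### 6.2 Hyper²LTL$_{\rm fp}$

A minimality condition contains a hidden universal set quantifier. We exploit it with the saturation technique that Eiter and Gottlob [6] used for propositional circumscription.

**Theorem 3.** *Let $k\ge1$. Model checking is $\Sigma^2_{k+1}$-complete for the Hyper²LTL$_{\rm fp}$ sentences with first-order guards and $k$ alternating set quantifiers, the first existential. The lower bound needs only smallest sets.*

*Proof.* Being a minimal or maximal solution of a first-order guard is a $\Pi^2_1$ property. The innermost set quantifier thus yields a $\Sigma^2_2$ or $\Pi^2_2$ formula, and each further one adds a level.

For hardness, take (2) with $k+1$ blocks. We may assume that $\theta$ contains a term from every block. Traces hold a record and a tag bit, which splits $\Sigma^\omega$ into halves $H_0$ and $H_1$.

For $H\in\{\Sigma^\omega,H_0,H_1\}$, an *$i$-table in $H$* is the set of all traces in $H$ that are correct for one interpretation of $\bar f_i$. By (∗), these are exactly the maximal pairwise $i$-compatible subsets of $H$. Hence being an $i$-table is first-order expressible, and distinct $i$-tables in $H$ are incomparable. Each is a proper subset of $H$.

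For $i<k$, the guard of $X_i$ states that $X_i$ is an $i$-table in $\Sigma^\omega$. All its solutions are minimal, so quantifying over $X_i$ amounts to quantifying over $\bar f_i$.

Suppose that (2) ends in $\exists\bar f_k\forall\bar f_{k+1}\exists\bar x.\theta$. The guard $\gamma$ of $X_k$ states that $X_k\cap H_0$ is a $k$-table in $H_0$ and that one of the following holds:

- $H_1\subseteq X_k$.
- $X_k\cap H_1$ is a $(k+1)$-table in $H_1$, and $\theta$ fails on every choice of records with a common query from the $k+1$ tables.

Let $T$ be a $k$-table in $H_0$. Every solution contained in $T\cup H_1$ has $H_0$-part $T$. So $T\cup H_1$ is minimal iff no interpretation of $\bar f_{k+1}$ satisfies $\forall\bar x.\neg\theta$. It follows that $\exists(X_k,\curlyvee,\gamma).\ H_1\subseteq X_k$ expresses $\exists\bar f_k\forall\bar f_{k+1}\exists\bar x.\theta$.

If $\bar f_k$ is universal, apply this construction to $\neg\theta$ and negate the result. Finally, each guard implies that its set is nonempty. After adding a leading $\exists\pi\in X_i$, we may therefore use the usual prenex rules. ∎

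## 7 Related Work

*Second-order hyperlogics.* The closest results are those of Beutner et al. [1] and Frenkel, Regaud, and Zimmermann [13]. The latter also show that model checking the least-fixpoint fragment is equivalent to truth in second-order arithmetic. By Theorem 1(3), each single wide prefix is strictly harder than that entire fragment.

Regaud and Zimmermann [19] prove that HyperQPTL satisfiability is $\Sigma^2_1$-complete. With the translations in [1], this gives the degree of the existential fragment of Hyper²LTL as a whole. The correspondence between sets of traces and third-order objects is used in [12, 13, 19]. Theorem 2 adds the optimal number of quantifiers at each level. Finkbeiner, Frenkel, and Rohde [9] study alternation of set quantifiers on tree-shaped and acyclic systems. There, sets range over system traces only, and model checking is decidable.

*Prefix classes.* Finkbeiner and Hahn [10] located the decidability boundary for HyperLTL satisfiability, and Fortin et al. [12] proved that problem $\Sigma^1_1$-complete. Satisfiability corresponds to one outermost, nonempty, existential set over which all traces range. Our use of a loop to force a computation into a set comes from this line of work.

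Decidable $\exists^*\forall^*$ classes with additional propositional or unconstrained quantifiers are studied in [2, 5]. Proposition 3 shows that such classes cannot allow universal quantifiers of that kind in front of the existential trace quantifier. Mittal [15] classifies prefixes for depth-one HyperLTL, and Eiter, Gottlob, and Gurevich [7] classify existential second-order prefixes over finite strings.

## 8 Conclusion

We have determined which Hyper²LTL prefixes have a decidable model-checking problem, which lie in the analytical hierarchy, and at what level. We have also found the exact degree of every undecidable prefix whose set quantifiers are all existential or all universal. Every decidable prefix can be translated into HyperQPTL, so a decidable fragment beyond HyperQPTL must restrict more than the prefix. The exact degrees of individual wide prefixes with both kinds of set quantifier remain open in general.

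## References

1. R. Beutner, B. Finkbeiner, H. Frenkel, N. Metzger. Second-order hyperproperties. CAV 2023. arXiv:2305.17935.
2. M. Chalupa, T. A. Henzinger, A. Oliveira da Costa. Flavors of quantifiers in hyperlogics. arXiv:2510.12298.
3. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. POST 2014.
4. M. R. Clarkson, F. B. Schneider. Hyperproperties. J. Comput. Secur. 18, 2010.
5. N. Coenen, B. Finkbeiner, C. Hahn, J. Hofmann. The hierarchy of hyperlogics. LICS 2019.
6. T. Eiter, G. Gottlob. Propositional circumscription and extended closed-world reasoning are $\Pi^P_2$-complete. Theor. Comput. Sci. 114, 1993.
7. T. Eiter, G. Gottlob, Y. Gurevich. Existential second-order logic over strings. J. ACM 47, 2000.
8. H. B. Enderton. Finite partially-ordered quantifiers. Z. Math. Logik Grundlagen Math. 16, 1970.
9. B. Finkbeiner, H. Frenkel, T. Rohde. Complexity of model checking second-order hyperproperties on finite structures. arXiv:2601.12361.
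10. B. Finkbeiner, C. Hahn. Deciding hyperproperties. CONCUR 2016.
11. B. Finkbeiner, M. Zimmermann. The first-order logic of hyperproperties. STACS 2017.
12. M. Fortin, L. B. Kuijer, P. Totzke, M. Zimmermann. HyperLTL satisfiability is highly undecidable, HyperCTL\* is even harder. arXiv:2303.16699.
13. H. Frenkel, G. Regaud, M. Zimmermann. The complexity of second-order HyperLTL. Journal version, 2026. arXiv:2311.15675.
14. D. Harel, D. Kozen. A programming language for the inductive sets, and applications. Inf. Control 63, 1984.
15. B. Mittal. Satisfiability of depth-one HyperLTL. arXiv:2612.18053.
16. Y. N. Moschovakis. *Elementary Induction on Abstract Structures.* North-Holland, 1974.
17. Y. N. Moschovakis. *Descriptive Set Theory*, 2nd ed. AMS, 2009.
18. M. N. Rabe. *A Temporal Logic Approach to Information-Flow Control.* PhD thesis, Saarland University, 2016.
19. G. Regaud, M. Zimmermann. The complexity of HyperQPTL. arXiv:2412.07341.
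20. H. Rogers. *Theory of Recursive Functions and Effective Computability.* MIT Press, 1987.
21. W. Thomas. Automata on infinite objects. In *Handbook of Theoretical Computer Science*, vol. B, 1990.
22. W. J. Walkoe. Finite partially-ordered quantification. J. Symb. Log. 35, 1970.

## A Additional Material for Section 3

*Proof of Lemma 1.* Let $P$ be degenerate. Among the challenges that are the first trace quantifier over their domain, let $c$ be the leftmost, with domain $X$. Say that Eve owns $X$. She chooses $\emptyset$ for $X$ and $\Sigma^\omega$ for her other sets. She can always move before $c$, because Adam has already picked from every set that she challenges there. Adam is unable to move at $c$, if not earlier. So the owner of $X$ wins, whatever the system and the body.

Let $P$ be nondegenerate, and say that Eve wins the game with nonempty sets. She then also wins the original game. If Adam chooses $\emptyset$, she continues as if he had chosen $\Sigma^\omega$. The first trace quantifier over that set, if there is one, is his, and he loses there. The same argument applies to Adam.

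Finally, if $X$ has no challenge, enlarging $X$ only gives its owner more moves. The owner may therefore always choose $\Sigma^\omega$. ∎

## B Additional Material for Section 5

*Proof of Lemma 4.* Start from a $\Sigma^2_k$ definition of $B$ with second-order matrix $\chi(n)$. Assume first that the last third-order block is existential. Replace each third-order variable by a function variable $f$, and read membership of $x$ as "$f(x)$ starts with 1".

Represent numbers by numerals $0^j10^\omega$, and relativize the number quantifiers accordingly. Being a numeral, equality, order, successor, each fixed number (in particular $n$), and membership of a number in a real are all LTL-definable.

Add two binary function variables to the last block. Conjoin the universal statements that they map numerals to numerals and satisfy the recursion equations for addition and multiplication. These statements determine both functions on numerals, so the functions can replace $+$ and $\cdot$ in $\chi$.

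The matrix is now a first-order formula over the reals with function symbols and LTL-definable relations. Prenex and Skolemize it, adding the Skolem functions to the last block. Remove nested terms by repeatedly replacing $\eta(f(\bar y))$ with $\forall z.\,(z=f(\bar y)\to\eta(z))$. The result has the form (2).

If the last block is universal, apply this construction to the dual definition of the complement of $B$ and negate the result. ∎
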